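# Adaptive Dynamics in Heterogeneous Populations: A Short Proof by Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

Consider two populations of best responders, conformists, and nonconformists who play a $2\times2$ game and act on random samples of past play. Kaniovski, Kryazhimskii, and Young described the long run behavior of this process for large odd sample sizes. They assumed that best responders form a majority and that the share of nonconformists is below each probability in the mixed equilibrium. This paper gives a short, self-contained proof of both of their theorems under the same assumptions. Two explicit Lyapunov functions replace their extension of Bendixson's theory, and one inequality between derivatives replaces their case-by-case study of singular points. For games whose unique equilibrium is mixed and has no coordinate equal to $1/2$, the proof also gives a simpler and weaker sufficient condition for almost sure convergence. *Journal of Economic Literature* Classification Numbers: C73, D83.

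*Key Words:* best response dynamics; conformism; Lyapunov functions; stochastic approximation.

## 1. INTRODUCTION

This paper deals with learning in $2\times 2$ games when agents follow different rules. If all agents choose best replies to large samples of past play, the frequencies of actions converge to a point near a Nash equilibrium (Kaniovski and Young, 1995; for a related model see Benaïm and Hirsch, 1999). Kaniovski, Kryazhimskii, and Young (2000), henceforth KKY, added a minority who follow or oppose the prevailing action in their own population. They found that convergence survives in coordination games but can fail when the only equilibrium is mixed.

Their proof locates the singular points of the expected motion by Gaussian approximation, in several cases. It treats coordination games by viability theory. To exclude cycles in the other games, it passes to a discontinuous limit system, proves that cycles converge to cycles of Filippov solutions, and bounds the areas that these enclose. General theorems on stochastic approximation then carry the conclusions over to the learning process. We are not aware of another proof.

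The proof given here never follows a trajectory of a differential equation. Each coordinate of the expected motion is a function of one population's frequency plus a function of the other's. Consequently each class of games has an explicit polynomial whose derivative along the motion takes one line to compute, and which can be applied directly to the random process. We use no result of KKY and no theorem on stochastic approximation. Beyond calculus and linear algebra, we need only Chebyshev's inequality, the fixed point theorems of Brouwer and Banach, and basic facts about martingales.

The ingredients have precedents. Our function for coordination games is the energy that Cohen and Grossberg (1983) and Hopfield (1984) introduced for symmetric neural networks. Our other function is the classical energy of a damped oscillator; compare Seung et al. (1998) on antisymmetric networks. Hofbauer and Sandholm (2002) and Hofbauer and Hopkins (2005) use Lyapunov functions for perturbed best replies in zero-sum and partnership games, without conformists. Arigapudi et al. (2025) relate instability under sampling to the unimodal slope of a binomial tail, a property that we also use.

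We describe the model in Section 2 and state the theorems in Section 3. Section 4 presents the method and the two functions, and the Appendix completes the proofs.

## 2. THE LEARNING MODEL

As an example, suppose that passengers decide whether to buy tickets and inspectors decide whether to check them. Some passengers ask around to learn how often checks occur, some do what most passengers do, and some do the opposite. The inspectors are divided in the same way. The question is whether the frequencies of payment and inspection settle down.

In general, let $G$ be a nondegenerate $2\times2$ game with a fully mixed equilibrium $(\beta,\alpha)$. Label the actions so that Row prefers action 1 when Column's frequency of action 1 exceeds $\alpha$. In a *coordination game*, which has three equilibria, Column prefers action 1 when Row's frequency of action 1 is above $\beta$. In a *noncoordination game*, which has one equilibrium, Column prefers action 1 when that frequency is below $\beta$.

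The state lists how often each population has used each action. Initially each population has at least $s$ recorded actions, where the sample size $s$ is odd. In each period one agent from each population acts, the two acting independently given the past. Each agent is of one of three types:

- With probability $1-\epsilon$ the agent is a *best responder*, who plays a best reply to $s$ past actions of the other population. Ties go to a fixed action.
- With probability $\epsilon(1-\delta)$ the agent is a *conformist*, who plays the majority action among $s$ past actions of the agent's own population.
- With probability $\epsilon\delta$ the agent is a *nonconformist*, who plays the minority action in such a sample.

Samples are drawn at random without replacement. Let $Z_t=(X_t,Y_t)\in K=[0,1]^2$ be the recorded frequencies of action 1 at time $t$.

For $\gamma=\alpha,\beta,1/2$, put
$$f_\gamma(x)=\sum_{i=k}^{s}\binom si x^i(1-x)^{s-i}.$$
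Here the integer $k\in[\gamma s,\gamma s+1]$ is the count at which the rule in question switches action. We take $s$ so large that $1\le k\le s$. For $\gamma=1/2$ the only possible value is $k=(s+1)/2$. Define
$$A(y)=(1-\epsilon)f_\alpha(y),\qquad B(x)=(1-\epsilon)f_\beta(x),\qquad u(x)=x-\epsilon[\delta+(1-2\delta)f_{1/2}(x)],$$
and define the polynomial vector field $g=(g_1,g_2)$ by
$$g_1(x,y)=A(y)-u(x),\qquad g_2(x,y)=\begin{cases}B(x)-u(y)&\text{(coordination)},\\ 1-\epsilon-B(x)-u(y)&\text{(noncoordination)}.\end{cases}\tag{1}$$
The zeros of $g$ in $K$ are its *singular points*. If sampling were with replacement, the coordinates of $z+g(z)$ would be the two probabilities of playing action 1 at the frequencies $z$. In particular, $z\mapsto z+g(z)$ maps $K$ into itself.

A sample with replacement at time $t$ contains a repetition with probability $O(1/t)$. Conditionally on no repetition, it is a sample without replacement. Let $\zeta_t\in\{0,1\}^2$ indicate which agents play action 1 at time $t$, and let $E_t$ denote expectation given the earlier play. Then
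$$Z_{t+1}-Z_t=\frac{\zeta_t-Z_t}{t}+O(t^{-2}),\qquad E_t\zeta_t=Z_t+g(Z_t)+O(t^{-1}).\tag{2}$$
The implied constants are deterministic. They may depend on $s$, the other parameters, and the initial state.

Following KKY, we call a state *rich* if each population plays each action with positive probability in that state. Counts never decrease, so a sample that is possible once remains possible. Hence, from a rich state, every finite sequence of action pairs has positive probability.

## 3. THE MAIN RESULTS

Throughout, $\alpha,\beta,\epsilon,\delta$ are fixed and satisfy
$$0<\epsilon<1/2,\qquad 0\le\delta\le1,\qquad \epsilon\delta<\min(\alpha,\beta,1-\alpha,1-\beta).\tag{3}$$
These conditions are equivalent to the hypotheses of KKY. The meaning of "sufficiently large $s$" depends on these four numbers, but not on the initial state.

**Theorem 1.** *Let $G$ be a coordination game and assume (3). For every sufficiently large odd $s$ there are two points $z_0,z_1$ such that, from any initial state, $Z_t$ converges almost surely to one of them. From a rich initial state, each is the limit with positive probability. As $s\to\infty$,*
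$$z_0\to(\epsilon\delta,\epsilon\delta),\qquad z_1\to(1-\epsilon\delta,1-\epsilon\delta).$$
*If $\delta=0$, then $z_0=(0,0)$ and $z_1=(1,1)$.*

KKY say that the limit takes exactly two values, and add the richness condition in the discussion after their theorem. Some such condition is needed. If $\delta=0$, $s$ is large, and each population has used action 1 only once, then action 1 is never played again.

**Theorem 2.** *Let $G$ be a noncoordination game and assume (3). For every sufficiently large odd $s$, the field $g$ has a unique singular point $z^*$, and $z^*\to(\beta,\alpha)$ as $s\to\infty$. For such $s$, if $\delta\ge1/2$, then $Z_t\to z^*$ almost surely from any initial state. If $\delta<1/2$, there are two cases.*

*(a) Suppose that $\alpha\ne1/2$ and $\beta\ne1/2$. Then $Z_t\to z^*$ with positive probability from any rich initial state. The convergence is almost sure, from any initial state, if*
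$$\epsilon(1-2\delta)<\min\bigl(|\alpha-\tfrac12|,\ |\beta-\tfrac12|\bigr),\tag{4}$$
*and thus whenever $\epsilon$ is sufficiently small.*

*(b) Suppose that $\alpha=1/2$ or $\beta=1/2$. Then $P\{Z_t\to z^*\}=0$ from any initial state.*

The left side of (4) is the share of conformists less the share of nonconformists. It measures the net change in their behavior as a frequency passes through $1/2$. When this change is smaller than the distance from the equilibrium to $1/2$, it cannot overcome the damping that comes from averaging over the past.

The sufficient condition in Lemma 6 of KKY, stated there for $\alpha,\beta<1/2$, has the squares of the two distances in (4), each multiplied by a factor less than one. For $\alpha=0.41$, $\beta=0.45$, and $\delta=0$, it requires $\epsilon<0.001025$, whereas (4) requires $\epsilon<0.05$. We do not claim that (4) is necessary.

## 4. MATHEMATICAL ANALYSIS AND TWO LYAPUNOV FUNCTIONS

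The argument has three parts. We locate the singular points, give criteria for convergence and nonconvergence, and exhibit the Lyapunov functions. Lemmas 1–3 are proved in the Appendix.

**Lemma 1.** *Assume (3), and let $s$ be odd and sufficiently large.*

*(i) In a noncoordination game there is exactly one singular point, $z^*$. In a coordination game there are two singular points $z_0,z_1$, located as in Theorem 1, and at most one other, $z^*$.*

*(ii) The point $z^*=(x^*,y^*)$ is interior to $K$ and satisfies*
$$|u'(x^*)|+1<B'(x^*),\qquad |u'(y^*)|+1<A'(y^*).\tag{5}$$
*As $s\to\infty$, we have $z^*\to(\beta,\alpha)$, $f_\beta'(x^*)\to\infty$, and $f_\alpha'(y^*)\to\infty$.*

*(iii) Each $z_i$ has a closed neighborhood in $K$ on which $\langle z-z_i,g(z)\rangle\le-\frac12|z-z_i|^2$.*

For a polynomial $V$, write $\dot V=\langle\nabla V,g\rangle$. The next lemma is a supermartingale argument of the kind found in Robbins and Siegmund (1971) and Nevelson and Hasminskii (1976).

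**Lemma 2.** *Let $V$ be a polynomial and $U\subset K$ a closed set. Suppose that $\dot V\le0$ on $U$, with equality at only finitely many points.*

*(i) If $U=K$, then $Z_t$ converges almost surely to a singular point.*

*(ii) Suppose that $U$ is a neighborhood in $K$ of a singular point $\bar z$ and contains no other singular point. Suppose also that $\bar z$ is the unique minimizer of $V$ on $K$. Then $P\{Z_t\to\bar z\}>0$ from any rich initial state.*

The following is a special case of known results on the avoidance of unstable points (Pemantle, 1990; Brandière and Duflo, 1996; Raimond and Tarrès, 2023, Theorem 2.2.4). The restriction on the negative eigenvalue permits a direct proof, which uses a quadratic form as in Lyapunov's instability theorem and a single supermartingale.

**Lemma 3.** *Let $z^*$ be a singular point interior to $K$, and let $J$ be the Jacobian of $g$ at $z^*$. Suppose that either both eigenvalues of $J$ have positive real part, or they are real with $\lambda_1>0$ and $\lambda_2<-1/2$. Then $P\{Z_t\to z^*\}=0$ from any initial state.*

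We now come to the two functions. In both lemmas we assume (3) and take $s$ odd and sufficiently large. Note that $A'$ and $B'$ are positive on $(0,1)$.

**Lemma 4.** *In a coordination game, the polynomial*
$$V(x,y)=\int_0^x u(r)B'(r)\,dr+\int_0^y u(r)A'(r)\,dr-A(y)B(x)$$
*satisfies $\dot V\le0$ on $K$, with equality at only finitely many points.*

*Proof.* By (1), $\partial_xV=-B'(x)g_1$ and $\partial_yV=-A'(y)g_2$. Hence
$$\dot V=-B'(x)\,g_1^2-A'(y)\,g_2^2\le0.$$
An interior zero of $\dot V$ is a singular point, and there are at most three of these. A zero with $x\in\{0,1\}$ and $0<y<1$ satisfies $u(y)=B(x)$. This equation has finitely many solutions, because $u$ is a polynomial and $u(1)-u(0)=1-\epsilon(1-2\delta)>0$. The other two sides of $K$ are treated alike, and only the four corners remain. ∎

**Lemma 5.** *In a noncoordination game, $z^*$ is the unique minimizer on $K$ of the polynomial*
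$$H(x,y)=\int_{x^*}^x[B(r)-B(x^*)]\,dr+\int_{y^*}^y[A(r)-A(y^*)]\,dr.$$
*If $\alpha\ne1/2$ and $\beta\ne1/2$, then $\dot H<0$ on a punctured neighborhood of $z^*$. If $\delta\ge1/2$ or (4) holds, then $\dot H<0$ on all of $K\setminus\{z^*\}$.*

*Proof.* The first assertion holds because $A$ and $B$ are strictly increasing. Since $g(z^*)=0$,
$$g_1=[A(y)-A(y^*)]-[u(x)-u(x^*)],\qquad g_2=-[B(x)-B(x^*)]-[u(y)-u(y^*)].$$
The cross terms in $\dot H$ cancel, and we are left with
$$\dot H=-[B(x)-B(x^*)]\,[u(x)-u(x^*)]-[A(y)-A(y^*)]\,[u(y)-u(y^*)].$$
Thus $\dot H<0$ at any point $(x,y)\ne z^*$ where
$$u(x)-u(x^*)\ \text{has the sign of}\ x-x^*,\qquad u(y)-u(y^*)\ \text{has the sign of}\ y-y^*.\tag{6}$$
If $\delta\ge1/2$, then $u$ is strictly increasing and (6) holds everywhere.

Now suppose that $\alpha,\beta\ne1/2$, and fix a positive $\rho<\min(|\alpha-\frac12|,|\beta-\frac12|)$. For large $s$, the points within $\rho$ of $x^*$ or of $y^*$ are bounded away from $1/2$. On these points $u'\to1$ uniformly, by Proposition 1 in the Appendix. So (6) holds when $|x-x^*|\le\rho$ and $|y-y^*|\le\rho$.

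Finally, if $\delta<1/2$ and (4) holds, take $\rho=\epsilon(1-2\delta)$. Since $0\le f_{1/2}\le1$, the number $u(x)-u(x^*)$ differs from $x-x^*$ by at most $\rho$. The two therefore have the same sign when $|x-x^*|>\rho$ as well. The same is true for $y$, so (6) holds throughout $K$. ∎

## APPENDIX

We first record two properties of binomial tails.

**Proposition 1.** *Fix $\gamma\in(0,1)$ and $c\in(0,1/2)$, and let $s\to\infty$.*

*(1) Uniformly on closed subsets of $[0,1]\setminus\{\gamma\}$, we have $f_\gamma(x)\to\mathbf 1_{\{x>\gamma\}}$ and $f_\gamma'(x)\to0$.*

*(2) The interval $I_\gamma=\{x:c\le f_\gamma(x)\le1-c\}$ shrinks to $\gamma$, and $\min_{I_\gamma}f_\gamma'\to\infty$.*

*Proof.* Chebyshev's inequality gives the convergence of $f_\gamma$. The derivative $f_\gamma'$ is a positive multiple of $x^{k-1}(1-x)^{s-k}$. It is therefore unimodal, with mode $(k-1)/(s-1)\to\gamma$.

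Fix a small $\eta>0$. For large $s$ and $x\le\gamma-2\eta$, the derivative is increasing on $[x,x+\eta]$, so $\eta f_\gamma'(x)\le f_\gamma(\gamma-\eta)\to0$. The case $x\ge\gamma+2\eta$ is symmetric. This proves (1).

For large $s$ we also have $f_\gamma(\gamma-\eta)<c/2$ and $f_\gamma(\gamma+\eta)>1-c/2$. Any $x\in I_\gamma$ then lies within $\eta$ of $\gamma$, and $f_\gamma$ rises by at least $c/2$ on each of $[\gamma-\eta,x]$ and $[x,\gamma+\eta]$. Hence $f_\gamma'\ge c/(4\eta)$ at some point on each side of $x$. By unimodality the same bound holds at $x$. Since $\eta$ is arbitrary, (2) follows. ∎

*Proof of Lemma 1.* Put $T=u/(1-\epsilon)$. The singular points are the solutions of
$$T(x)=f_\alpha(y),\qquad T(y)=\begin{cases}f_\beta(x)&\text{(coordination)},\\1-f_\beta(x)&\text{(noncoordination)}.\end{cases}\tag{A1}$$

*Location.* Suppose that $x_s\to x$ and $T(x_s)\to p$ along a sequence $s\to\infty$. Proposition 1 and the bound $x_s-\epsilon\le u(x_s)\le x_s$ give
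$$\begin{aligned}
(1-\epsilon)p&=x-\epsilon\delta&&\text{if }x<1/2,\\
(1-\epsilon)(1-p)&=1-\epsilon\delta-x&&\text{if }x>1/2,\\
\tfrac12-\epsilon\le(1-\epsilon)p&\le\tfrac12&&\text{if }x=1/2.
\end{aligned}$$
Since $\epsilon<1/2$, it follows that $p=0$ forces $x=\epsilon\delta$, and $p=1$ forces $x=1-\epsilon\delta$. By (3), we can also fix $c\in(0,1/2)$, depending only on the parameters, such that $c<p<1-c$ whenever $x\in\{\alpha,\beta\}$. With this $c$, let $R=I_\beta\times I_\alpha$. This rectangle is interior to $K$ and shrinks to $(\beta,\alpha)$.

Take any sequence of singular points $(x_s,y_s)$ with $s\to\infty$. Pass to a subsequence along which $x_s,y_s,T(x_s),T(y_s)$ converge, to $x,y,p,q$ say. By (A1), $p,q\in[0,1]$.

- If $0<p<1$, then (A1) gives $y=\alpha$, so $c<q<1-c$. This in turn gives $x=\beta$, so $c<p<1-c$. By (A1), the points eventually lie in $R$.
- If $p=0$, then $x=\epsilon\delta<\beta$, so $f_\beta(x_s)\to0$. In a coordination game we get $q=0$ and $y=\epsilon\delta$. In a noncoordination game we get $q=1$ and $y=1-\epsilon\delta>\alpha$, whence $p=1$, a contradiction.
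- If $p=1$, then symmetrically the game is a coordination game and $x=y=1-\epsilon\delta$.

So for large $s$ every singular point lies in $R$ or, in a coordination game, arbitrarily close to $(\epsilon\delta,\epsilon\delta)$ or $(1-\epsilon\delta,1-\epsilon\delta)$.

*The rectangle.* Let $\gamma\in\{\alpha,\beta\}$. If $\gamma\ne1/2$, then $u'\to1$ uniformly on $I_\gamma$. If $\gamma=1/2$, then $|u'|\le1+\epsilon f_\gamma'$, and $\epsilon<1-\epsilon$. In both cases Proposition 1(2) yields, for large $s$,
$$|u'|+1<(1-\epsilon)f_\gamma'\quad\text{on }I_\gamma.\tag{A2}$$
Thus any singular point in $R$ has all the properties in (ii). If $(x,y)$ and $(\tilde x,\tilde y)$ are singular points in $R$, then (1) and (A2) give
$$|A(y)-A(\tilde y)|=|u(x)-u(\tilde x)|\le|B(x)-B(\tilde x)|=|u(y)-u(\tilde y)|\le|A(y)-A(\tilde y)|.$$
One of the inequalities would be strict if the points were distinct. So $R$ contains at most one singular point. In a noncoordination game there is one, by Brouwer's theorem applied to $\Phi(z)=z+g(z)$.

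*The two outer points.* In a coordination game, let $U_0$ be the intersection of $K$ with a fixed closed disc about $(\epsilon\delta,\epsilon\delta)$, so small that both coordinates stay below $\min(\alpha,\beta,1/2)$. By Proposition 1, $\Phi\to(\epsilon\delta,\epsilon\delta)$ and $D\Phi\to0$ uniformly on $U_0$. For large $s$, therefore, $\Phi$ maps the convex set $U_0$ into itself with Lipschitz constant at most $1/2$. It has a unique fixed point $z_0$ there, and $z_0\to(\epsilon\delta,\epsilon\delta)$. On $U_0$,
$$\langle z-z_0,g(z)\rangle=\langle z-z_0,\Phi(z)-\Phi(z_0)\rangle-|z-z_0|^2\le-\tfrac12|z-z_0|^2.$$
The same reasoning near $(1-\epsilon\delta,1-\epsilon\delta)$ produces $z_1$. If $\delta=0$, then $\Phi$ fixes $(0,0)$ and $(1,1)$, so these are $z_0$ and $z_1$. ∎

*Proof of Lemma 2.* We may assume that $\min_KV=0$. By (2) and Taylor's formula, for a suitable constant $C$ the nonnegative variables $W_t=V(Z_t)+C/t$ satisfy
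$$E_tW_{t+1}\le W_t+\dot V(Z_t)/t.\tag{A3}$$
Fix $n$, let $\tau$ be the first time $t\ge n$ with $Z_t\notin U$, and put $h_t=|\dot V(Z_t)|$. Summing (A3) gives $E\sum_{n\le t<\tau}h_t/t\le EW_n<\infty$. Hence $\sum h_t/t<\infty$ almost surely on the event $\{\tau=\infty\}$.

Consider such a path. Since $|h_{t+1}-h_t|=O(1/t)$, we have $|h_{t+1}^2-h_t^2|=O(h_t/t+t^{-2})$, which is summable. So $h_t$ converges, and its limit must be $0$. Every accumulation point of $Z_t$ is thus one of the finitely many zeros of $\dot V$ in $U$. As the steps of $Z_t$ tend to zero, $Z_t$ converges.

By (2), $Z_t-\sum_{j<t}g(Z_j)/j$ is the sum of an $L^2$-bounded martingale and an absolutely convergent series, so it converges almost surely. Because $\sum1/j=\infty$, the limit of $Z_t$ must be a zero of $g$. We have shown that, almost surely on $\{\tau=\infty\}$, the process converges to a singular point in $U$. This proves (i).

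For (ii), choose $v>0$ such that $V\ge v$ on $K\setminus U$. By (A3), the sequence $W_{\min(t,\tau)}$, $t\ge n$, is a nonnegative supermartingale. The conditional probability at time $n$ that $\tau<\infty$ is therefore at most $W_n/v$. From a rich state, $Z_n$ lies within $O(1/n)$ of $\bar z$ with positive probability. If $n$ is large, then $W_n<v$ on that event. Hence $P\{\tau=\infty\}>0$. ∎

*Proof of Lemma 3.* Let $\zeta$ be a pair of independent Bernoulli variables with mean $z^*$. For a quadratic form $Q$, put $Q^\circ(w)=\langle\nabla Q(w),Jw\rangle$. We first choose $Q$ so that
$$Q^\circ\text{ and }Q^\circ+Q\text{ are positive definite},\qquad \sigma:=EQ(\zeta-z^*)>0.\tag{A4}$$
If both eigenvalues have positive real part, take $Q(w)=\int_0^\infty|e^{-rJ}w|^2dr$. This form is positive definite and $Q^\circ(w)=|w|^2$.

Otherwise, take independent linear forms $\ell_1,\ell_2$ with $\ell_i(Jw)=\lambda_i\ell_i(w)$, and let $Q=\ell_1^2-\eta\ell_2^2$ with $\eta>0$. Then
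$$Q^\circ=2\lambda_1\ell_1^2-2\eta\lambda_2\ell_2^2,\qquad Q^\circ+Q=(2\lambda_1+1)\ell_1^2-\eta(2\lambda_2+1)\ell_2^2,$$
and both forms are positive definite. Since $z^*$ is interior, $E\ell_1(\zeta-z^*)^2>0$. So $\sigma>0$ for small $\eta$, and (A4) holds.

Put $w_t=Z_t-z^*$, $D_t=Z_{t+1}-Z_t$, $Q_t=Q(w_t)$, and $d_t=|w_t|^2+1/t$. Then
$$Q_{t+1}-Q_t=\langle\nabla Q(w_t),D_t\rangle+Q(D_t).$$
We have $g(Z_t)=Jw_t+O(|w_t|^2)$. Also, the conditional law of $\zeta_t$ differs from the law of $\zeta$ by $O(|w_t|+1/t)$. Therefore (2) gives
$$\begin{aligned}
t\,|Q_{t+1}-Q_t|&=O(|w_t|+1/t),\\
t\,E_t(Q_{t+1}-Q_t)&=Q^\circ(w_t)+\sigma/t+O\bigl((|w_t|+1/t)\,d_t\bigr).
\end{aligned}\tag{A5}$$

Now take an integer $m$, which will tend to infinity at the end, and set
$$N_t=\min(t,m)\,Q_t,\qquad r_t=\min(1,m/t).$$
The increment $N_{t+1}-N_t$ equals $(t+1)(Q_{t+1}-Q_t)+Q_t$ for $t<m$, and $r_t\,t\,(Q_{t+1}-Q_t)$ for $t\ge m$. By (A4) and (A5), there are a neighborhood $U$ of $z^*$ and positive constants $n_0,c_1,c_2$, *all independent of $m$*, such that
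$$E_t(N_{t+1}-N_t)\ge c_1r_td_t,\qquad (N_{t+1}-N_t)^2\le c_2r_td_t$$
whenever $t\ge n_0$ and $Z_t\in U$.

Since $r_td_t\le3$, we can choose $\theta>0$, independent of $m$, such that $\theta|N_{t+1}-N_t|\le1$ and $\theta c_2\le c_1/2$. Put $\kappa=\theta c_1/2$. The inequality $e^{-a}\le1-a+a^2$, valid for $|a|\le1$, gives under the same conditions
$$E_t\,e^{-\theta(N_{t+1}-N_t)}\le1-\kappa r_td_t\le e^{-\kappa r_t/t}.$$
Consequently, for $n_0\le n<m$, the process
$$M_t=\exp\Bigl(-\theta N_t+\kappa\sum_{j=n}^{t-1}\frac{r_j}{j}\Bigr),\qquad t\ge n,$$
stopped when $Z_t$ first lies outside $U$, is a positive supermartingale.

Let $\Omega_n$ be the event that $Z_t\in U$ for all $t\ge n$ and $Z_t\to z^*$. On this event $N_t\to0$, because $N_t=mQ_t$ for $t\ge m$. Fatou's lemma gives
$$P(\Omega_n)\,\exp\Bigl(\kappa\sum_{j=n}^{m}\frac1j\Bigr)\le EM_n=E\,e^{-\theta nQ_n}.$$
The right side is finite and does not depend on $m$. Letting $m\to\infty$, we obtain $P(\Omega_n)=0$. The union of the events $\Omega_n$, $n\ge n_0$, is $\{Z_t\to z^*\}$. ∎

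*Proof of Theorem 1.* By Lemmas 4 and 2(i), $Z_t$ converges almost surely to a singular point. By Lemma 1, this point is $z_0$, $z_1$, or possibly $z^*$. At $z^*$, inequalities (5) give, for $a=0$ and $a=1/2$,
$$\det(J+aI)=(a-u'(x^*))(a-u'(y^*))-A'(y^*)B'(x^*)<0.$$
So the eigenvalues are real, with $\lambda_1>0$ and $\lambda_2<-1/2$, and Lemma 3 excludes $z^*$. By Lemma 1(iii), Lemma 2(ii) applies to $|z-z_i|^2$ for $i=0,1$. Hence both limits have positive probability from a rich state. ∎

*Proof of Theorem 2.* Lemma 1 gives the existence, uniqueness, and location of $z^*$. If $\delta\ge1/2$ or (4) holds, Lemmas 5 and 2(i) give almost sure convergence. If $\alpha,\beta\ne1/2$, Lemmas 5 and 2(ii) give convergence with positive probability from a rich state.

It remains to prove (b). By (5),
$$\det J=u'(x^*)u'(y^*)+A'(y^*)B'(x^*)>0,$$
while
$$\operatorname{tr}J=-2+\epsilon(1-2\delta)\bigl[f_{1/2}'(x^*)+f_{1/2}'(y^*)\bigr].$$
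Both terms in the bracket are nonnegative. Since $\alpha$ or $\beta$ equals $1/2$, Lemma 1(ii) shows that one of them tends to infinity with $s$. As $\delta<1/2$, the trace is positive for large $s$. Both eigenvalues then have positive real part, and Lemma 3 applies. ∎
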